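\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\red}{\operatorname{red}}
\newcommand{\blue}{\operatorname{blue}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The Optimal Trade-off between Fairness and Running Time\\ for Group-Fair Euclidean \texorpdfstring{$k$}{k}-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
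\maketitle

\begin{abstract}
In the group-fair Euclidean $k$-center problem, $n$ points of $\mathbb{R}^d$ must be split into $k$ clusters of small radius so that the share of every group in every cluster lies in a prescribed range. Kar, Roy, and Sahu recently gave a $(1+\eps)$-approximation for disjoint groups that relaxes these ranges by a constant factor $\lambda>1$. For fixed $\eps$, it runs in time $2^{\Oh(k^{1-1/d}\log k)}n^{\Oh(d)}$. They asked whether the relaxation can be removed and whether the groups may overlap.

We answer both questions and determine how the running time depends on the relaxation. For every $\lambda\ge1$, including exact fairness, and for overlapping groups, we obtain a $(1+\eps)$-approximation in time
$$\Oh(n\log 2k)+2^{\Oh(\min\{k,\;k^{1-1/d}\log 2\Lambda\})},\qquad \Lambda=\min\Big\{\frac{\lambda}{\lambda-1},\frac nk\Big\},$$
when $\eps$, $d$, the number of groups, and their ranges are fixed.

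Under the Exponential Time Hypothesis, this exponent is optimal in every dimension $d\geq2$, over the whole range of $\Lambda$ above a constant. In particular, exact fairness takes time $2^{\Theta(k)}$, up to polynomial factors, already for two colors in the plane. Even an additive violation of $n^{0.99}$ does not allow a subexponential algorithm.
\end{abstract}

\section{Introduction}
The $k$-center problem asks for $k$ centers and an assignment of the input points to them that minimizes the largest assignment distance. It has a polynomial-time $2$-approximation \cite{Gon85}, but no polynomial-time approximation scheme even in the plane, unless $\mathrm P=\mathrm{NP}$ \cite{FG88}. When the points represent people, one often also wants each cluster to reflect the population. Group fairness expresses this by bounds $\alpha_i\le\beta_i$ on the fraction of each cluster that belongs to group $i$.

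This line of work began with the two-color model of Chierichetti et al.\ \cite{CKLV17}. Bercea et al.\ \cite{BGK19} and Bera et al.\ \cite{BCFN19} introduced general lower and upper bounds and gave constant-factor approximations with a small additive violation. The latter paper also allows the groups to overlap. Arutyunova et al.\ \cite{AFH26} obtain exact ratios by discarding outliers. With $k$ as a parameter, Goyal and Jaiswal \cite{GJ23} obtained a $2$-approximation in general metrics. Bandyapadhyay et al.\ \cite{BFS21} showed that exactly fair assignments to given centers can be found by mixed-integer programming, in time $k^{\Oh(k)}n^{\Oh(1)}$ for a fixed number of groups. In doubling metrics, Wu et al.\ \cite{Wu26} gave a $(1+\eps)$-approximation with additive violation one in time $(k/\eps)^{\Oh(k)}n^{\Oh(1)}$.

Without fairness constraints, Euclidean geometry gives subexponential algorithms. Agarwal and Procopiuc \cite{AP02} obtained a $(1+\eps)$-approximation in time $\Oh(n\log k)+(k/\eps)^{\Oh(k^{1-1/d})}$. See \cite{BFM22,CS22} for further algorithms and for lower bounds.

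The closest earlier work is that of Kar, Roy, and Sahu \cite{KRS26}, who brought sphere separators \cite{MTTV97} to the fair problem. For $c$ disjoint groups and a fixed $\lambda>1$, they find a clustering whose radius is within a factor $1+\eps$ of the exactly fair optimum and whose proportions lie in $[\alpha_i/\lambda,\lambda\beta_i]$. Their running time is
$$(k/\eps)^{\Oh_{c,d,\lambda}(k^{1-1/d}/\eps)}\,n^{\Oh(d)}.$$
This bound diverges as $\lambda\to1$. They note that storing exact counts would take $n^{\Oh(ck^{1-1/d}/\eps)}$ states, and they leave open both the removal of the relaxation and the case of overlapping groups.

\subsection{Our Contributions}
We determine the cost of fairness at every accuracy, from a constant relaxation down to none. Throughout, $d\ge2$ and the number $c$ of groups are fixed, and $R^\star$ is the optimum radius of an exactly fair clustering. We put
$$\Lambda=\min\Big\{\frac{\lambda}{\lambda-1},\ \frac nk\Big\},\qquad\text{with }\Lambda=\frac nk\text{ when }\lambda=1.$$

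\begin{theorem}\label{thm:upper}
For all $0<\eps\le1$ and $\lambda\ge1$, and for possibly overlapping groups, a $\lambda$-relaxed fair clustering with at most $k$ continuous centers and radius at most $(1+\eps)R^\star$ can be computed deterministically in time
$$\Oh\Big(n\log\frac{2k}{\eps}\Big)+\min\bigg\{\Big(\frac{2\Lambda}{\eps}\Big)^{\Oh(k^{1-1/d}/\eps)},\ \Big(\frac{2q}{\eps}\Big)^{\Oh(k)}\bigg\},$$
where $q$ is the largest denominator of the fairness bounds. The hidden constants depend only on $c$ and $d$.
\end{theorem}

A recent preprint on integer programming \cite{IP26} allows $q$ to be replaced by $1$, as explained in Section~\ref{sec:runtime}. None of our theorems depends on that preprint.

For constant $\lambda$, Theorem~\ref{thm:upper} removes $k$ from the base of the bound in \cite{KRS26} and replaces the factor $n^{\Oh(d)}$ by an additive near-linear term. For $\lambda=1$ and fixed $\eps$ and $q$, it gives exact fairness in single-exponential time. The time is subexponential whenever the average cluster size is $2^{o(k^{1/d})}$. Our second theorem shows that, for fixed $\eps$, no part of this trade-off can be improved.

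\begin{theorem}\label{thm:lower}
Assume the Exponential Time Hypothesis. Fix $d\ge2$, $0<\eps<\sqrt2-1$, and rational bounds for two disjoint colors with $0<\alpha_1<1$ and $\alpha_2\le1-\alpha_1\le\beta_2$. There is a constant $C$ for which the following hold for algorithms that return at most $k$ clusters of radius at most $(1+\eps)R^\star$.
\begin{enumerate}
\item[(a)] Let $b(k)$ be an integer function, computable in time $k^{\Oh(1)}$, with $1\le b(k)\le k^{1/d}$ and $b(k+1)\le2b(k)$. No such algorithm achieves $\lambda=1+2^{-Cb(k)}$ in time $2^{o(b(k)k^{1-1/d})}n^{\Oh(1)}$, even on instances with $n/k\le2^{Cb(k)}$.
\item[(b)] For every fixed $0<\zeta\le1$, no such algorithm achieves additive violation $n^{1-\zeta}$ in time $2^{o(k)}n^{\Oh(1)}$. In particular, none achieves exact fairness in this time.
\end{enumerate}
\end{theorem}

The theorem covers perfectly balanced clusters as well as wide ranges such as $[1/3,2/3]$. Hence the relaxation in \cite{KRS26} cannot be removed, or replaced by an additive one, while keeping a subexponential running time. The table compares the exponents for fixed $\eps$ and fixed bounds.

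\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Fairness & Kar et al.\ \cite{KRS26} & This paper\\
\hline
constant $\lambda$ close to $1$ & $\Oh(k^{1-1/d}\log k)$ & $\Theta(k^{1-1/d})$\\
$\lambda=1+2^{-b}$ & $\Oh(k^{1-1/d}(b+\log k))$ & $\Theta(\min\{k,\ b\,k^{1-1/d}\})$\\
exact & not covered & $\Theta(\min\{k,\ k^{1-1/d}\log(2n/k)\})$\\
\hline
\end{tabular}
\end{center}

Exactly fair clusters can still be found in subexponential time if a few points may be left out.

\begin{corollary}\label{cor:outliers}
Fix rational fairness bounds. For all $0<\eps,\delta\le1$, one can find at most $k$ exactly fair clusters of radius at most $(1+\eps)R^\star$ that cover all but a $\delta$-fraction of the points, and of every group, in time $\Oh(n\log(2k/\eps))+(2/(\eps\delta))^{\Oh(k^{1-1/d}/\eps)}$.
\end{corollary}

\noindent\textbf{Organization of the Paper.} Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:over} outlines the ideas and their origins. Sections~\ref{sec:algo}, \ref{sec:correct}, and~\ref{sec:runtime} contain the algorithm, its correctness, and its running time. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists the remaining questions.

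\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are binary unless marked otherwise, and hidden constants may depend on $c$ and $d$. The input is a multiset $P$ of $n$ points in $\mathbb{R}^d$, groups $P_1,\dots,P_c\subseteq P$, rational bounds $0\le\alpha_i\le\beta_i\le1$, and an integer $1\le k\le n$.

\begin{definition}[Fair Clusters]
For $\lambda\ge1$, a set $X\subseteq P$ is \emph{$\lambda$-relaxed fair} if
$$\frac{\alpha_i}{\lambda}|X|\le|X\cap P_i|\le\lambda\beta_i|X|\qquad\text{for all }i\in[c].$$
It is \emph{(exactly) fair} if this holds with $\lambda=1$. It has \emph{additive violation} $v$ if $\alpha_i|X|-v\le|X\cap P_i|\le\beta_i|X|+v$ for all $i$. A clustering has one of these properties if all its clusters do.
\end{definition}

\begin{definition}[Group-Fair Euclidean $k$-Center]
A clustering is a partition of $P$ together with a center in $\mathbb{R}^d$ for each part. Its radius is the largest distance from a point to the center of its part. The task is to find a fair clustering with at most $k$ parts and minimum radius $R^\star$.
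\end{definition}

The \emph{type} of a point is the set of indices of the groups containing it, so there are $T=2^c$ types. Fairness of a cluster depends only on its vector $z\in\mathbb{Z}_{\ge0}^T$ of type counts. We call $z$ \emph{fair} if $\alpha_i\sum_tz_t\le\sum_{t\ni i}z_t\le\beta_i\sum_tz_t$ for all $i$. A vector $x$ is \emph{$\theta$-close} to $z$ if $|x_t-z_t|\le\theta z_t$ for every $t$.

We use the real RAM with floor and logarithm. In $\Oh(n)$ time we can replace $\alpha_i$ by $\min_{s\in[n]}\lceil\alpha_is\rceil/s$ and $\beta_i$ by $\max_{s\in[n]}\lfloor\beta_is\rfloor/s$. This only tightens the bounds and does not change which subsets of $P$ are fair. We therefore assume $q\le n$.

\head{Parameterized Complexity.}
A running time is subexponential in $k$ if it is $2^{o(k)}n^{\Oh(1)}$. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ \cite{IPZ01}. The same holds for 1-in-3-SAT \cite{Sch78}, where each clause must have exactly one true literal. Indeed, a clause $x\vee y\vee z$ can be replaced by the three 1-in-3 clauses $(\neg x,u_1,u_2)$, $(y,u_2,u_3)$, $(\neg z,u_3,u_4)$ with new variables $u_j$.

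\head{Basic Properties.} We use the following four facts.

\head{Property 1.} A sum of fair vectors is fair. Hence a fair clustering exists if and only if $P$ is fair, which we assume from now on.

\head{Property 2.} Let $\theta=(\lambda-1)/(2\lambda)$. A cluster whose count vector is $\theta$-close to a fair vector is $\lambda$-relaxed fair.

\head{Property 3 (Feder and Greene \cite{FG88}).} In $\Oh(n\log2k)$ time one can compute a set $G\subseteq P$ of at most $k$ points and a number $\rho$ such that every point of $P$ is within distance $\rho$ of $G$, and $\rho$ is at most twice the unconstrained $k$-center optimum. In particular, $\rho\le2R^\star$.

\head{Property 4 (Lenstra \cite{Len83}).} For a fixed number of variables, one can find an integer solution of a rational system of linear inequalities, or decide that there is none, in time polynomial in its encoding length.

\medskip
Property~1 holds because the constraints are homogeneous and linear. For Property~2, every proportion changes by a factor of at most $(1+\theta)/(1-\theta)=(3\lambda-1)/(\lambda+1)\le\lambda$.

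\section{Technical Overview}\label{sec:over}
We keep three ingredients of \cite{KRS26}: a grid of candidate centers, centers that stay active while their clusters are incomplete, and geometric buckets for counts. To reach the optimal exponent, the state must use only $\Oh(\log2\Lambda)$ bits per active center for fixed $\eps$. We can afford neither $\log k$ bits for its location nor $\log\log n$ bits for the magnitude of its counts.

\head{Preprocessing Phase.} An unconstrained $2$-approximation yields $\Oh(k^2/\eps)$ candidate radii. For each of them, rounding to a grid leaves $\Oh(k/\eps^d)$ classes of identical points. Every class can reach only $\Oh(\eps^{-d})$ candidate centers, and conversely.

\head{Rounding Phase.} Each center announces an exactly fair count vector when it is opened. In exchange, we allow a small relative error in the number of points that each class supplies. A count then matters only in comparison with the sizes of the neighboring classes, so a list of possible announcements of length independent of $n$ and $k$ suffices. All errors are local and are repaired once, at the end.

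\head{Separator Phase.} We sweep through the cells of a coarse grid in an order given by recursive cube separators. These come from the smallest-cube argument of Smith and Wormald \cite{SW98}, with concave weights as in de Berg et al.\ \cite{BBK20}. Our weights account for cells, centers, and points at once. They depend on the unknown solution, but only $2^{\Oh(\log^22k)}$ sets can occur as a prefix of the order, so we allow all of them.

\head{Carry Subroutine.} When $\Lambda$ is very large, we guess all centers and build the assignment one binary digit at a time. This combines the halving of right-hand sides used for $n$-fold integer programs \cite{JKPT24} with the classical carry automaton for linear inequalities \cite{BC96}.

\head{Why Exact Fairness Is Harder.} A chain of balanced clusters passes a surplus of red points from one end to the other without changing it. If the clusters have $2^{\Oh(b)}$ points, a chain can thus carry $b$ bits. About $k^{1-1/d}$ chains fit across a separator, and we use them to encode a formula with about $bk^{1-1/d}$ clauses. The obstacle is that surplus leaks from one chain to another where they cross. We arrange that it can leak in only one direction, and we represent every equation by two complementary chains. Each chain then gives an inequality, and the two inequalities force equality.

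\section{Algorithm}\label{sec:algo}
We first reduce the problem to an assignment problem on a sparse bipartite graph. We then give two procedures for that problem, one for each term of the minimum in Theorem~\ref{thm:upper}.

\head{Guessing the Radius:} Compute $G$ and $\rho$ by Property~3. We have $R^\star=0$ exactly when $\rho=0$ and the points at each location form a fair set, and we test this directly. Assume now that $R^\star>0$. Let $\rho'$ range over the positive numbers among $\rho$ and the pairwise distances in $G$. Let $\mathcal R$ consist of all numbers $(\rho'/3)(1+\eps/4)^j$, with $j\in\mathbb{Z}_{\ge0}$, that lie in $[\rho/2,5\rho']$. Then $|\mathcal R|=\Oh(k^2/\eps)$.

\begin{observation}\label{obs:radius}
Some $R\in\mathcal R$ satisfies $R^\star\le R\le(1+\eps/4)R^\star$.
\end{observation}
\begin{proof}
As $R^\star\geq\rho/2$, it suffices to find $\rho'$ with $\rho'/3\le R^\star\le4\rho'$. If $R^\star\le4\rho$, take $\rho'=\rho$. Suppose $R^\star>4\rho$. Some optimal cluster has diameter at least $R^\star$, since otherwise centering each cluster at one of its points would decrease the radius. This diameter is at most $2R^\star$. Move its two endpoints to their nearest points in $G$. The resulting distance $\rho'$ lies in $[R^\star-2\rho,2R^\star+2\rho]\subseteq[R^\star/2,5R^\star/2]$.
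\end{proof}

\head{Classes and Candidate Centers:} Fix $R\in\mathcal R$. Let $\sigma$ be the largest integer power of two not exceeding $\eps R/(8\sqrt d)$, and let $r=(1+\eps/4)R$. For $p\in\mathbb{R}^d$, obtain $\bar p$ by rounding each coordinate down to a multiple of $\sigma$. Then $\|p-\bar p\|\le\eps R/8$.

A \emph{class} $u$ is a maximal nonempty set of input points with the same type and the same rounded location. Let $n_u$ be its size, and let $U$ be the set of classes. A grid point $f\in\sigma\mathbb{Z}^d$ and a class are \emph{neighbors} if the location of the class is within distance $r$ of $f$. The set $F$ of \emph{candidates} consists of the grid points that have a neighbor.

A family of \emph{shares} gives an integer $x_{uf}\ge0$ to each neighboring pair. The \emph{load} $x(f)\in\mathbb{Z}_{\ge0}^T$ is defined by $x(f)_t=\sum_{u\text{ of type }t}x_{uf}$. A candidate is \emph{used} if its load is nonzero. The shares form an \emph{assignment} if $\sum_fx_{uf}=n_u$ for all $u$. An assignment is fair if all loads are fair.

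\begin{lemma}\label{lem:grid}
If $R\ge R^\star$, there is a fair assignment using at most $k$ candidates. Conversely, every assignment gives a clustering of radius at most $(1+3\eps/8)R$ whose count vectors are the nonzero loads.
\end{lemma}
\begin{proof}
If $p$ belongs to an optimal cluster with center $a$, then $\|\bar p-\bar a\|\le R+\eps R/4=r$. Replace each $a$ by $\bar a$ and merge clusters with equal centers, using Property~1. For the converse, send any $x_{uf}$ points of $u$ to $f$. Each travels at most $r+\eps R/8$.
\end{proof}

Next, partition $\mathbb{R}^d$ into half-open cubes of side $2r$, called \emph{cells}, and identify the cells with $\mathbb{Z}^d$. Let $V$ be the set of cells that contain the location of a class. Two cells are \emph{adjacent} if their $\ell_\infty$-distance in $\mathbb{Z}^d$ is at most one. Let $N[v]$ be the set of cells of $V$ adjacent to $v$, including $v$. The neighbors of a candidate $f$ lie in pairwise adjacent cells. We fix one of these cells as the \emph{home} of $f$.

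Since $\rho\le2R$, all classes lie within distance $3R$ of $G$, and so $|V|=\Oh(k)$. Since $r/\sigma=\Oh(1/\eps)$, there is an integer $\Delta=\Oh(\eps^{-d})$, with $\Delta\ge2$, that bounds each of the following: the number of neighbors of a class or candidate, the number of classes in a cell, and the number of candidates with the same home. In particular, $|U|,|F|=\Oh(k\Delta)$. Finally, let $\nu_w$ be the total size of the classes in the cells of $N[w]$. Then $\sum_w\nu_w\le3^dn$.

\head{Short Lists of Fair Vectors:} The first procedure has two modes. If $\Lambda=n/k$, it runs in \emph{exact mode}, and we put $\theta=\eta=0$ and $g(z)=1$ for every integer $z\ge0$. Otherwise it runs in \emph{rounded mode}, and we put
$$\theta=\frac{\lambda-1}{2\lambda}=\frac1{2\Lambda},\qquad\eta=\frac{\theta}{5\Delta},\qquad m=\Big\lceil\frac\Delta\eta\Big\rceil,\qquad g(z)=\max\Big\{1,\Big\lceil\frac zm\Big\rceil\Big\}.$$
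In both modes,
\begin{equation}\label{eq:g}
\Delta\,(g(z)-1)\le\eta z.
\end{equation}
Instead of an assignment, we search for shares that satisfy
\begin{equation}\label{eq:supply}
\Big|\sum_fx_{uf}-n_u\Big|\le\eta\,n_u\qquad\text{for every }u\in U.
\end{equation}

Each candidate $f$ gets a list $\mathcal L_f$ of fair vectors. In exact mode, it contains all fair vectors with entries at most $\nu_w$, where $w$ is the home of $f$. In rounded mode, let $J_u=[n_u/m,\,mn_u]$ and $\gamma=1+1/(m\Delta)$. Call $z,z'\in[n]$ \emph{equivalent at $f$} if both of the following hold:
\begin{enumerate}
\item[(i)] for each neighbor $u$ of $f$, they are both below $J_u$, both in $J_u$, or both above $J_u$;
\item[(ii)] if they lie in one of these intervals $J_u$, then $\lfloor\log_\gamma z\rfloor=\lfloor\log_\gamma z'\rfloor$.
\end{enumerate}
Zero is equivalent only to itself. This partitions $\{0,\dots,n\}$ into intervals, which we call \emph{buckets}. Condition~(i) creates at most $2\Delta+1$ intervals, and condition~(ii) cuts each into $\Oh(m\Delta\log m)$ pieces. For each product of $T$ buckets, we use Property~4 to find one fair vector in it, if there is one, and add it to $\mathcal L_f$. Thus $|\mathcal L_f|\le m^{\Oh(1)}$.

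\begin{lemma}\label{lem:lists}
Suppose that a fair assignment uses the set $S\subseteq F$. Then there are shares, zero outside $S$, that satisfy \eqref{eq:supply} and have $x(f)\in\mathcal L_f$ for all $f\in S$.
\end{lemma}
\begin{proof}
In exact mode, the assignment itself works. In rounded mode, for each $f\in S$ take the vector of $\mathcal L_f$ in the same product of buckets as $x(f)$. Fix $f$ and a type $t$. Let $z=x(f)_t$, and let $z'$ be the corresponding entry of the listed vector. We change this entry of the load from $z$ to $z'$ while changing each share $x_{uf}$ of type $t$ by at most $n_u/m$. If $z=0$, there is nothing to do.

Suppose first that $z$ and $z'$ lie in the interval of some neighbor of $f$. By (ii), $|z-z'|\le z/(m\Delta)$. The largest share $x_{uf}$ of type $t$ is at least $z/\Delta$. Add $z'-z$ to it. The change is at most $x_{uf}/m\le n_u/m$, and the share stays nonnegative.

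Otherwise, by (i), each neighbor $u$ is either \emph{small}, with $mn_u<\min\{z,z'\}$, or \emph{large}, with $\max\{z,z'\}<n_u/m$. Since $m\ge\Delta$, the shares of the small neighbors of type $t$ have a sum $z_0<\min\{z,z'\}$. In particular, there is a large neighbor of type $t$. Give it the share $z'-z_0$, and give all other large neighbors of type $t$ the share zero. Each of these shares changes by at most $\max\{z,z'\}<n_u/m$.

A class has at most $\Delta$ shares, so its total changes by at most $\Delta n_u/m\le\eta n_u$.
\end{proof}

\head{Configurations and Moves:} A \emph{label} of $f$ is a pair $(z,y)$. Here $z\in\mathcal L_f$ is the \emph{target}, and $y\in\mathbb{Z}_{\ge0}^T$ is a vector of \emph{counters} with $g(z_t)y_t\le z_t$ for all $t$. The number of labels of a candidate $f$ with home $w$ is at most
$$B_f=(1+\nu_w)^{2T}\ \text{ in exact mode},\qquad B_f=|\mathcal L_f|(m+1)^T\ \text{ in rounded mode}.$$
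A \emph{configuration} consists of a set $Y\subseteq U$ of served classes, a set $A\subseteq F$ of active candidates, and a label for each $f\in A$. There are three kinds of moves.
\begin{itemize}
\item \emph{Open} a candidate $f\notin A$ that has no neighbor in $Y$. Add it to $A$ with any target from $\mathcal L_f$ and with zero counters.
\item \emph{Serve} a class $u\notin Y$, say of type $t$. Choose shares $x_{uf}$ for its active neighbors so that \eqref{eq:supply} holds for $u$. For each such neighbor, add $\lfloor x_{uf}/g(z_t)\rfloor$ to its counter $y_t$. The results must be labels. Add $u$ to $Y$.
\item \emph{Close} a candidate $f\in A$ whose neighbors are all in $Y$ and whose label satisfies $z_t-g(z_t)y_t\le\Delta(g(z_t)-1)$ for all $t$. Remove it from $A$.
\end{itemize}
Opening costs one, and the other moves are free. A \emph{complete run} is a sequence of moves from $(Y,A)=(\emptyset,\emptyset)$ to $(Y,A)=(U,\emptyset)$.

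\head{Admissible Configurations:} We now restrict the search to few configurations. For a sufficiently large constant $C_0=C_0(c,d)$, let
$$D=\lceil C_0\log2k\rceil,\qquad W=C_0\,\frac{k^{1-1/d}}{\eps}\log\frac{2\Lambda}{\eps}.$$
A \emph{cube} is a set $Q(v,j)=\{w\in V:\|w-v\|_\infty\le j\}$ with $v\in V$ and $j\in\mathbb{Z}_{\ge0}$. There are at most $|V|^2$ distinct cubes. A cell $v$ and a sequence of cubes \emph{describe} the following set $E$. A cell $w$ belongs to $E$ if some cube of the sequence contains exactly one of $v$ and $w$, and the first such cube contains $w$. Let $\partial E$ be the set of cells of $V$ that are adjacent to a cell on the other side of the partition $(E,V\setminus E)$. Put $\Gamma(E,v)=\partial E\cup N[v]$.

Fix an order of the classes inside each cell. A configuration is \emph{admissible} if there is a pair $(E,v)$, with $E$ described by $v$ and at most $D$ cubes, such that:
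\begin{enumerate}
\item[(A1)] $Y$ consists of the classes in the cells of $E$ and an initial segment of the classes in $v$;
\item[(A2)] every active candidate has its home in $\Gamma(E,v)$;
\item[(A3)] $|\Gamma(E,v)|\le W$ and $\sum_{f\in A}\log(\Delta B_f)\le W$.
\end{enumerate}
The procedure \textsc{Sweep} finds a cheapest complete run through admissible configurations by a shortest-path computation. It succeeds if the cost is at most $k$. It then \emph{repairs} the shares of the run: for each class $u$, it adds $n_u-\sum_fx_{uf}$ to the largest share of $u$.

\head{Assigning the Points Digit by Digit:} The second procedure first splits each class into \emph{coins}, which are bundles of points that are assigned together.

\begin{lemma}\label{lem:coins}
Every positive integer $s$ can be written as a sum of powers of two, each occurring at most $\Delta+1$ times, with the following property. Whenever $s=s_1+\dots+s_\Delta$ with integers $s_j\ge0$, the summands can be divided into $\Delta$ sets with sums $s_1,\dots,s_\Delta$.
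\end{lemma}
\begin{proof}
If $s\le\Delta+1$, take $s$ ones. Otherwise, let $a\in\{\Delta,\Delta+1\}$ have the parity of $s$. Take $a$ ones, together with the doubled summands for $(s-a)/2$. Given $s_1,\dots,s_\Delta$, hand a one to each odd $s_j$. An even number of ones is left, and all remaining demands are even. As $s\ge a$, these ones can be handed out in pairs. The remaining demands are still even and sum to $s-a$. Halve them and use induction.
\end{proof}

The procedure \textsc{Carry} tries every $S\subseteq F$ with $|S|\le k$. Fairness of a load is a system of $2c$ inequalities $\sum_ta_tx(f)_t\ge0$ with integers $|a_t|\le q$. For $j=0,1,\dots,\lfloor\log n\rfloor$, the procedure goes through the coins of value $2^j$ and assigns each to a neighbor of its class in $S$.

It explores all such choices by dynamic programming. For each $f\in S$ and each inequality, the state stores $\lfloor\Sigma/2^j\rfloor$, where $\Sigma$ is the left-hand side for the coins assigned so far. Assigning a coin of type $t$ to $f$ adds $a_t$ to this entry. Passing to $j+1$ halves all entries and rounds them down. The procedure succeeds if it reaches a final state with no negative entry.

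\begin{algorithm}[H]
\caption{Group-Fair Euclidean $k$-Center for any $\lambda\ge1$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $G$ and $\rho$. If $R^\star=0$, return the clustering by location.
\FOR{each $R\in\mathcal R$ in increasing order}
\STATE Build the classes $U$, the candidates $F$, and the cells $V$.
\STATE Run \textsc{Sweep} or \textsc{Carry}, whichever has the smaller time bound.
\IF{the procedure succeeds}
\STATE Convert its assignment into a clustering by Lemma~\ref{lem:grid} and \textbf{return} it.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Correctness}\label{sec:correct}
We first show that every complete run gives a valid output. We then show that a fair assignment gives a run that stays within the admissible configurations.

\head{From a Run to a Clustering.}

\begin{lemma}\label{lem:sound}
The repaired shares of a complete run of cost at most $k$ form an assignment that uses at most $k$ candidates. Every load is $\theta$-close to a fair vector.
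\end{lemma}
\begin{proof}
Each class is served exactly once. Each candidate is opened at most once, because it has a served neighbor after it is closed. Let $(z,y)$ be the label of $f$ when it is closed, and consider the shares before the repair. At most $\Delta$ shares were rounded down at $f$. Hence $x(f)_t-g(z_t)y_t$ lies between $0$ and $\Delta(g(z_t)-1)$. The same holds for $z_t-g(z_t)y_t$ by the closing rule. By \eqref{eq:g}, $x(f)$ is $\eta$-close to $z$.

By \eqref{eq:supply}, the largest share of a class $u$ is at least $(1-\eta)n_u/\Delta\ge n_u/(2\Delta)$. The repair therefore changes it by at most a $2\Delta\eta$-fraction of its value. As $2\Delta\eta<1$, we get an assignment that uses no new candidate. The relative error of each load is at most $\eta+2\Delta\eta(1+\eta)\le5\Delta\eta=\theta$.
\end{proof}

\head{An Order with Light Boundaries.} Write $\omega=1-1/d$.

\begin{lemma}\label{lem:order}
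Let $\mu:V\to[1,\infty)$ have total weight $M$. The cells can be ordered so that the following holds for every $v\in V$. The set $E$ of cells before $v$ is described by $v$ and $\Oh(\log2M)$ cubes, and
$$\sum_{w\in\Gamma(E,v)}\mu(w)^\omega=\Oh(M^\omega).$$
\end{lemma}
\begin{proof}
Let $\kappa=1/(2\cdot5^d)$. Consider $V'\subseteq V$ with at least two cells and weight $M'$. We claim that some cube splits $V'$ into two nonempty parts such that each part is a single cell or has weight at most $(1-\kappa)M'$, and the cells of $V'$ adjacent to the other part satisfy $\sum\mu(w)^\omega=\Oh(M'^\omega)$.

Let $h\ge0$ be the least integer such that $\mu(V'\cap Q(u,h))\ge\kappa M'$ for some cell $u\in V'$. If $h=0$, use the cube $\{u\}$. At most $3^d$ cells are adjacent to the other part, so the claim holds.

Let $h\ge1$. The cube $Q(u,2h)$ is covered by $5^d$ boxes with $h$ lattice points per side. The cells of $V'$ in one box lie in a cube of radius $h-1$ around any one of them, so they weigh less than $\kappa M'$. Hence $\mu(V'\cap Q(u,2h))\le M'/2$, and each cube $Q(u,j)$ with $h\le j<2h$ splits $V'$ with the required balance. By H\"older's inequality,
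$$\sum_{w\in V'\cap Q(u,2h)}\mu(w)^\omega\le M'^\omega\big((5h)^d\big)^{1/d}=5hM'^\omega.$$
For the cube $Q(u,j)$, the cells adjacent to the other part are at distance $j$ or $j+1$ from $u$. Each cell is thus counted for at most two of the $h$ values of $j$. For some $j$, the sum is therefore at most $10M'^\omega$. This proves the claim.

Apply the claim recursively, starting from $V$, and always list the part inside the cube first. This gives a binary tree whose leaves are the ordered cells. The weights of the internal nodes on the path to a leaf $v$ decrease by a factor of $1-\kappa$ or less at each step. So there are $\Oh(\log2M)$ such nodes, and their cubes describe $E$.

Let $w\in E$ and $w'\notin E$ be adjacent. Their lowest common ancestor is on the path to $v$, because a subtree that avoids $v$ lies entirely before or entirely after $v$. Thus both cells are counted in the claim at a node of this path. Summing a geometric series gives $\sum_{w\in\partial E}\mu(w)^\omega=\Oh(M^\omega)$. The cells of $N[v]$ add at most $3^dM^\omega$.
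\end{proof}

\head{From a Fair Assignment to a Run.}

\begin{lemma}\label{lem:complete}
If some fair assignment uses at most $k$ candidates, then \textsc{Sweep} succeeds.
\end{lemma}
\begin{proof}
Let $S$ be the set of used candidates, and take the shares from Lemma~\ref{lem:lists}. Let $s_w$ be the number of members of $S$ with home $w$. Apply Lemma~\ref{lem:order} to
$$\mu(w)=1+s_w+k\nu_w/n.$$
The total weight is at most $|V|+k+3^dk=\Oh(k)$.

Serve the classes cell by cell in the resulting order, using the given shares. Open each $f\in S$, with target $x(f)$, just before its first neighbor is served. Close it just after its last neighbor is served. The shares at $f$ add up exactly to its target, and rounding loses at most $g(z_t)-1$ per share. So all moves are legal, and the run is complete with cost $|S|\le k$.

Consider a configuration that occurs while cell $v$ is processed, and let $E$ be the set of earlier cells. Condition (A1) is clear. An active candidate either has a neighbor in $v$, or has neighbors both in $E$ and outside $E$. Its neighbors lie in pairwise adjacent cells, so its home is in $N[v]$ or in $\partial E$. This is (A2). Since $\mu\ge1$, Lemma~\ref{lem:order} also gives $|\Gamma(E,v)|=\Oh(k^\omega)\le W$.

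It remains to bound the sum in (A3). Let $f$ have home $w$. In rounded mode, $m=\Oh(\Delta^2\Lambda)$. In exact mode, $1+\nu_w\le(n/k)\mu(w)=\Lambda\mu(w)$. In both modes, therefore,
$$\log(\Delta B_f)=\Oh\big(\log(2\Lambda/\eps)+\log\mu(w)\big).$$
Write $s=s_w\ge1$ and $\mu=\mu(w)$. From $s\le\min\{\Delta,\mu\}$ we get $s\le\Delta^{1/d}\mu^\omega$. From $\ln x\le2x^\omega$ we get
$$s\ln\mu=s\ln s+s\ln(\mu/s)\le s\ln\Delta+2s^{1/d}\mu^\omega\le\Delta^{1/d}(\ln\Delta+2)\mu^\omega.$$
As $\Delta^{1/d}=\Oh(1/\eps)$, the members of $S$ with home $w$ contribute $\Oh(\eps^{-1}\log(2\Lambda/\eps)\,\mu(w)^\omega)$ in total. By Lemma~\ref{lem:order}, the sum over $w\in\Gamma(E,v)$ is at most $W$ when $C_0$ is large enough.
\end{proof}

We can now prove the guarantee in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} returns at most $k$ clusters of radius at most $(1+\eps)R^\star$. The count vector of each cluster is $\frac{\lambda-1}{2\lambda}$-close to a fair vector. In particular, the clustering is $\lambda$-relaxed fair.
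\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coins}, every assignment can be realized with whole coins. Also, $\Sigma\ge0$ if and only if $\lfloor\Sigma/2^j\rfloor\ge0$. So \textsc{Carry} succeeds exactly when a fair assignment with at most $k$ candidates exists, and it then returns one. Lemmas~\ref{lem:sound} and~\ref{lem:complete} give the corresponding statements for \textsc{Sweep}.

By Observation~\ref{obs:radius} and Lemma~\ref{lem:grid}, the algorithm stops at some $R\le(1+\eps/4)R^\star$. The radius is then at most $(1+3\eps/8)(1+\eps/4)R^\star\le(1+\eps)R^\star$. The last claim is Property~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outliers}]
The fair vectors are the integer points of a fixed rational cone. They are therefore the nonnegative integer combinations of a fixed finite set $\mathcal H$ of fair vectors \cite[Theorem~16.4]{Sch86}. Let $K=\sum_{h\in\mathcal H}\|h\|_1$ and $\theta=\delta/(6+4K)$. Run the algorithm with $\lambda=1/(1-2\theta)$. Then $\Lambda=\Oh(1/\delta)$, so the time bound follows from Theorem~\ref{thm:upper}.

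The count vector $x$ of each cluster is $\theta$-close to a fair vector $z=\sum_hy_hh$, and Property~4 finds the coefficients. Subtract $\lceil2\theta y_h\rceil$ from every coefficient with $y_h\ge1/(2K\theta)$. The result $z'$ is fair, and $(1-(2+2K)\theta)z\le z'\le z$.

We claim that $z'\le x$. If $x_t<z_t$, then $\theta z_t\ge1$. The unchanged coefficients contribute at most $1/(2\theta)\le z_t/2$ to $z_t$. Hence $z'_t\le z_t-2\theta\cdot z_t/2\le x_t$, as claimed. Keep $z'_t$ points of each type $t$. The number discarded is at most $(3+2K)\theta z_t=\delta z_t/2\le\delta x_t$.
\end{proof}

\section{Runtime Analysis}\label{sec:runtime}
We now bound the cost of each step.

\head{Preprocessing.} For the smallest $R\in\mathcal R$, a search tree sorts the points into their $\Oh(k\Delta)$ classes in time $\Oh(n\log(2k/\eps))$. The grids are nested, so the class sizes for every other radius are obtained in time $(2k/\eps)^{\Oh(1)}$. The individual points are needed again only for the output.

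\head{Lists.} In rounded mode, we solve $|F|m^{\Oh(1)}$ integer programs with $T$ variables and coefficients at most $n$. This takes time $(2k\Lambda/\eps)^{\Oh(1)}(\log2n)^{\Oh(1)}$. In exact mode, enumeration takes time $|F|n^{\Oh(1)}$, which is within the same bound because $n=k\Lambda$.

\head{Admissible Configurations.} There are at most $|V|(|V|^2+1)^D=2^{\Oh(\log^22k)}\le2^{\Oh(W)}$ pairs $(E,v)$. Each allows at most $\Delta+1$ sets $Y$. Fix a pair for which $\Gamma=\Gamma(E,v)$ has at most $W$ cells. Give a labeled set $A$ the weight $\prod_{f\in A}(\Delta B_f)^{-1}$. At most $\Delta|\Gamma|$ candidates have their home in $\Gamma$. So the labeled sets satisfying (A2) have total weight at most
$$(1+1/\Delta)^{\Delta|\Gamma|}\le e^W.$$
By (A3), each admissible one has weight at least $2^{-W}$. Hence there are at most $(2e)^W$ of them. They can be listed by backtracking, since deleting an active candidate preserves admissibility.

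\head{Moves.} We test every pair of admissible configurations for a move. Only serving needs comment. The change of a counter confines the corresponding share to an integer interval. The possible sums of the shares again form an integer interval, which we compare with \eqref{eq:supply}. This also produces suitable shares. Thus \textsc{Sweep} takes time $2^{\Oh(W)}(\log2n)^{\Oh(1)}$.

\head{Carry States.} As $|F|=\Oh(k\Delta)$, there are $\sum_{j\le k}\binom{|F|}{j}=\Delta^{\Oh(k)}$ sets $S$. While the coins of value $2^j$ are processed, a candidate holds at most $\Delta(\Delta+1)2^{j+1}$ points. So each of the at most $2ck$ entries of a state has absolute value at most $2q\Delta(\Delta+1)$. There are $\Oh(k\Delta^2\log2n)$ coins. Thus \textsc{Carry} takes time $(2q/\eps)^{\Oh(k)}\log2n$.

\medskip
The $\Oh(k^2/\eps)$ radii only change the constants in the exponents. Finally, $Z(\log2n)^{\Oh(1)}\le Z^2+\Oh(n)$ for every $Z\ge1$. Together with Theorem~\ref{thm:correct}, this proves Theorem~\ref{thm:upper}.

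\head{Large Denominators.} The preprint \cite{IP26} gives a deterministic algorithm for mixed-integer linear programs with $N$ integer variables that runs in time $2^{\Oh(N)}$ times a polynomial in the encoding length. It can replace the dynamic program in \textsc{Carry}. Following \cite{BFS21}, for each $S$ we declare only the at most $kT$ load entries to be integers. The shares can then be made integral by a flow computation. This changes the term $(2q/\eps)^{\Oh(k)}$ to $(2/\eps)^{\Oh(k)}$.

\section{Lower Bound}\label{sec:lower}
We prove Theorem~\ref{thm:lower} in three steps. We write a formula as a system of equations along the lines of a grid, realize this system by balanced clusters, and then pass to general fairness bounds. The notation of Sections~\ref{sec:algo}--\ref{sec:runtime} is not used here.

\head{Equations on the Lines of a Grid.} Consider the grid $[L]^{d-1}\times[H]$. We call the last coordinate the \emph{height}. The \emph{column} $y\in[L]^{d-1}$ is the set $\{y\}\times[H]$. Every height $h$ is given one direction $j(h)\in[d-1]$. The \emph{rows} are the grid lines at height $h$ in direction $j(h)$, for all $h$. Thus every grid point lies on one column and one row.

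A \emph{line system} places at most one $0/1$ variable at each grid point. It has one equation $\sum a_xx=\tau$ for each row and each column, over the variables on that line. The coefficients are nonnegative integers, and they are positive in column equations. The right-hand side is an integer with $0\le\tau\le\sum a_x$.

The next lemma uses routing through intermediate destinations \cite{VB81}, chosen greedily, and the digit encoding from the classical reduction to Subset Sum \cite{Kar72}.

\begin{lemma}\label{lem:lines}
Let $1\le b\le L$. A 1-in-3-SAT formula with at most $bL^{d-1}$ clauses can be transformed, in time $L^{\Oh(1)}$, into a line system that is solvable if and only if the formula is satisfiable. The system has $H=\Oh(L)$, and the coefficients of each equation sum to at most an integer $K=2^{\Oh(b)}$.
\end{lemma}
\begin{proof}
For each occurrence $o$ of a variable in the formula, create variables $x_o,\bar x_o$ and the equation $x_o+\bar x_o=1$. For each clause, require that the three variables representing its literals sum to one. For consecutive occurrences $o,o'$ of the same variable, add the equation $\bar x_o+x_{o'}=1$, called a \emph{link}. This system is equivalent to the formula. Give each column at most $b$ clauses, and place their variables at the first $6b$ heights, all of which get direction~$1$. Only links can involve two columns. Each column is the source of at most $3b$ links and the target of at most $3b$ links.

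\emph{Routing.} Put $e=d-1$ and $B=6eb$. For a link from column $s$ to column $t$, we choose $z\in[L]^e$. Its route visits the columns
$$(z_1,\dots,z_j,s_{j+1},\dots,s_e)\quad\text{for }j=0,\dots,e,$$
and then the columns
$$(z_1,\dots,z_j,t_{j+1},\dots,t_e)\quad\text{for }j=e-1,\dots,0.$$
The route has $2e$ steps. Step $i$ can change only one coordinate, which depends only on $i$.

We choose the vectors $z$ one link at a time so that, for every $i$, each column is the $i$-th position of at most $B$ routes. This is automatic for the first and last positions. Consider an intermediate position with a prefix $(z_1,\dots,z_j)$. At most $3bL^j$ links have the same last $e-j$ coordinates at this position as the current link. Hence at most $3bL^j/B=L^j/(2e)$ prefixes lead to a full column. Each of the $2e-1$ intermediate positions thus excludes at most a $1/(2e)$-fraction of the vectors $z$, and a valid choice remains.

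\emph{Heights.} Reserve $4B+L+1$ new heights for each step, and give them the direction of that step. Suppose a route moves from $y$ to $y'\ne y$ in this step. Choose a reserved height $h$ such that $(y,h)$ and $(y',h)$ are empty and the row through them has been chosen fewer than $B$ times. Place new variables at both points. Such a height exists. Indeed, each column receives at most $2B$ variables in this step, so the first condition excludes at most $4B$ heights. At most $BL$ routes start the step in the $L$ columns met by this row, so the second condition excludes at most $L$ heights.

Let $w_1,\dots,w_{2\ell}$ be the variables placed along the route of a link. Replace the link by
$$\bar x_o+w_1=1,\quad w_1+w_2=1,\quad\dots,\quad w_{2\ell}+x_{o'}=1.$$
The number of these equations is odd, so they impose exactly the original link. They lie alternately in columns and in rows. If $\ell=0$, the link lies in one column and is kept.

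\emph{Merging.} Each line now has $\Oh(b)$ equations, each saying that a sum of at most three variables equals one. Every variable occurs in an equation of its column. Multiply the equations of a line by $1,4,4^2,\dots$ and add them. By uniqueness of base-four expansions, the sum is equivalent to the separate equations. A line without equations gets the equation $0=0$.
\end{proof}

\head{Balanced Clusters as Flows.} We place red and blue points on a finite set of \emph{sites} in $\mathbb{Z}^d$. Let $\red(u)$ and $\blue(u)$ be their numbers at site $u$. An \emph{edge} joins two sites at distance one. A cluster is \emph{balanced} if it has equally many red and blue points. A \emph{flow} is an integer function on ordered pairs of adjacent sites, with $\varphi(u,v)=-\varphi(v,u)$, such that every site $u$ satisfies
\begin{equation}\label{eq:flow}
\sum_v\varphi(u,v)=\red(u)-\blue(u),\qquad\sum_v\max\{\varphi(u,v),0\}\le\red(u).
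\end{equation}

\begin{observation}\label{obs:flow}
A balanced clustering with at most $k$ clusters and radius less than $1/\sqrt2$ gives a flow with at most $k$ nonzero edges. Conversely, a flow with $k$ nonzero edges that together touch every site gives a balanced clustering with $k$ clusters and radius $1/2$.
\end{observation}
\begin{proof}
The sites met by one cluster are at distance less than $\sqrt2$ from each other. So they form a single site or an edge. Let $\varphi(u,v)$ be the number of red points minus the number of blue points at $u$ that lie in clusters meeting both $u$ and $v$. Since all clusters are balanced, $\varphi$ is a flow. Every nonzero edge needs its own cluster.

Conversely, if $\varphi(u,v)>0$, form a cluster from $\varphi(u,v)$ red points of $u$ and equally many blue points of $v$. Center it at the midpoint of the edge. By \eqref{eq:flow}, there are enough points of both colors, and the leftover at each site is balanced. Add it to a cluster on an incident edge.
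\end{proof}

\head{Construction of the Instance.} Take a line system from Lemma~\ref{lem:lines}, and let $\mathbf e_j$ denote the unit vectors. Each line gets two trees of sites, its \emph{tracks} $Z^+$ and $Z^-$. For a column $y$, with $s$ ranging over the integers, they are
\begin{align*}
Z^+&=\{(8y,s):2\le s\le8H+6\},\\
Z^-&=\bigcup_{j\in[d-1]}\Big(\{(8y+s\mathbf e_j,0):0\le s\le6\}\cup\{(8y+6\mathbf e_j,s):0\le s\le8H+6\}\Big).
\end{align*}
For the row through $(y,h)$, the track $Z^+$ is obtained from the point $(8y,8h)$ by letting its coordinate $j(h)$ range from $6$ to $8L+8$. The track $Z^-$ is $Z^++4\mathbf e_d$. If the equation of a line is $\sum a_xx=\tau$, we define
$$\tau(Z^+)=\tau,\qquad\tau(Z^-)=\sum a_x-\tau.$$
Both numbers lie in $[0,K]$.

Consider a variable at $(y,h)$, with coefficient $a\geq1$ in its column and $a'\ge0$ in its row. Write $\langle s,s'\rangle$ for the point $(8y,8h)+s\mathbf e_{j(h)}+s'\mathbf e_d$. The four tracks of its column and row enclose the rectangle with corners $\langle0,0\rangle$ and $\langle6,4\rangle$. Inside it we add the following sites (Figure~\ref{fig:gadget}):
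\begin{itemize}
\item a \emph{left hub} $\langle2,2\rangle$ and a \emph{right hub} $\langle4,2\rangle$, each with $a+a'$ red points;
\item a \emph{middle item} $\langle3,2\rangle$ with $a+a'$ blue points;
\item \emph{items} $\langle1,2\rangle$ and $\langle5,2\rangle$, each with $a$ blue points;
\item if $a'>0$, \emph{items} $\langle2,1\rangle$ and $\langle4,3\rangle$, each with $a'$ blue points.
\end{itemize}
The items will behave like the arcs of an all-or-nothing flow (see \cite{BCW22}).

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1.15cm,y=0.8cm,font=\small,
 item/.style={rectangle,draw,fill=blue!15,inner sep=2pt,minimum size=5mm},
 hub/.style={circle,draw,fill=red!35,inner sep=0pt,minimum size=4mm}]
\draw[very thick] (0,-0.7)--(0,4.7) (6,-0.7)--(6,4.7) (-0.7,0)--(6.7,0) (-0.7,4)--(6.7,4);
\draw (0,2)--(6,2) (2,0)--(2,2) (4,2)--(4,4);
\foreach \x/\y in {0/0,6/0,0/4,6/4} \fill (\x,\y) circle[radius=3pt];
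\node[item] at (1,2) {$a$}; \node[item] at (5,2) {$a$};
\node[item] at (3,2) {$a+a'$};
\node[item] at (2,1) {$a'$}; \node[item] at (4,3) {$a'$};
\node[hub] at (2,2) {}; \node[hub] at (4,2) {};
\node[above] at (0,4.7) {column $Z^+$}; \node[above] at (6,4.7) {column $Z^-$};
\node[right] at (6.7,0) {row $Z^+$}; \node[right] at (6.7,4) {row $Z^-$};
\end{tikzpicture}
\caption{The gadget of one variable. Boxes are items, circles are hubs, and black dots are crossings.}
\label{fig:gadget}
\end{figure}

Every track is a union of axis-parallel segments whose endpoints have only even coordinates. Hence any edge between two track sites lies on one of these segments. Two tracks can share a site only if one belongs to a column and the other to a row. Such a \emph{crossing} has two edges in each of the two tracks. Its coordinates are even, so no two crossings are adjacent. Also, every site has at most one of its first $d-1$ coordinates not divisible by $8$. So a hub or an item has no neighbor outside the plane of its rectangle, and its only edges are those in Figure~\ref{fig:gadget}.

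It remains to put points on the tracks. Orient the edges at each crossing so that the two column edges leave it and the two row edges enter it. Orient the other track edges arbitrarily. Let $\varphi_0$ send $2K$ units along each oriented track edge and nothing along the other edges. Choose a leaf of each track as its \emph{root}; a leaf is never a crossing. A crossing gets $4K$ red and $4K$ blue points. Every other site $u$ of a track $Z$ gets
$$\red(u)=8dK,\qquad\blue(u)=8dK-\sum_v\varphi_0(u,v)-\tau_u,$$
where $\tau_u=\tau(Z)$ if $u$ is the root and $\tau_u=0$ otherwise.

All these numbers are nonnegative, and every site has at most $20dK$ points. The tracks have a total red surplus of $\sum_Z\tau(Z)$, which is the sum of $a+a'$ over all variables. Each gadget has a blue surplus of $a+a'$. So the whole instance is balanced. Let $k_0$ be the number of track edges plus the number of items. Both $k_0$ and the number of sites are $\Oh(L^d)$.

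\begin{lemma}\label{lem:gadget}
If the line system is solvable, there is a balanced clustering with $k_0$ clusters and radius $1/2$. If there is a balanced clustering with at most $k_0$ clusters and radius less than $1/\sqrt2$, the line system is solvable.
\end{lemma}
\begin{proof}
We begin with the second claim. Let $\varphi$ be a flow with at most $k_0$ nonzero edges. An item has no red points, so both its edges carry a nonnegative amount into it. For a track site $u$, let $\out(u)$ be the amount it sends to items. For a track $Z$, let $\out(Z)=\sum_{u\in Z}\out(u)$, which lies in $[0,K]$. Put $\psi=\varphi-\varphi_0$, and for $u\in Z$ let $\dv_Z(u)$ be the sum of $\psi(u,v)$ over the edges $uv$ of $Z$. If $u$ is not a crossing, \eqref{eq:flow} gives
\begin{equation}\label{eq:div}
\dv_Z(u)=\tau_u-\out(u).
\end{equation}
Now let $u$ be a crossing of a column track $Z$ and a row track $Z'$. On the two column edges, $\varphi_0$ sends out $4K=\red(u)$ units. By \eqref{eq:flow}, $\dv_Z(u)\le0$ and $\dv_{Z'}(u)=-\dv_Z(u)\ge0$.

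On any track $Z$, the values $\dv_Z(u)$ sum to zero. By \eqref{eq:div}, their sum over the crossings of $Z$ is therefore $\out(Z)-\tau(Z)$. We conclude that
\begin{equation}\label{eq:leak}
\out(Z)\le\tau(Z)\ \text{ for column tracks},\qquad\out(Z)\ge\tau(Z)\ \text{ for row tracks}.
\end{equation}

The terms at the crossings of $Z$ all have the same sign, so their absolute values sum to $|\out(Z)-\tau(Z)|\le K$. With \eqref{eq:div}, this gives $\sum_{u\in Z}|\dv_Z(u)|\le3K$. Since $Z$ is a tree, the value $|\psi|$ on an edge equals the absolute value of the sum of $\dv_Z$ over either side of that edge. It is thus at most $3K/2<2K$. Hence \emph{every} track edge is nonzero in $\varphi$.

Each item needs a nonzero edge, and no two items are adjacent. By the choice of $k_0$, each item has exactly one nonzero edge. It thus receives its whole amount from one neighbor, which we say \emph{feeds} it. A hub sends out exactly $a+a'$ units. So it feeds either the middle item alone or all its other items. Each gadget is therefore in one of two states:
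\begin{itemize}
\item $x=1$: the left hub feeds the middle item, its other items are fed by the tracks $Z^+$, and the right hub feeds its other items;
\item $x=0$: the right hub feeds the middle item, its other items are fed by the tracks $Z^-$, and the left hub feeds its other items.
\end{itemize}
For every line, we get $\out(Z^+)=\sum a_xx$ and $\out(Z^-)=\sum a_x(1-x)$. Hence
$$\out(Z^+)+\out(Z^-)=\tau(Z^+)+\tau(Z^-).$$
The two inequalities \eqref{eq:leak} for this line point in the same direction, so both are equalities. Thus $\sum a_xx=\tau$, and the line system is solved.

For the first claim, put each gadget into the state given by a solution. Then $\out(Z)=\tau(Z)$ for every track. So each tree $Z$ carries an integer function $\psi$ that satisfies \eqref{eq:div} and has $\dv_Z=0$ at the crossings. It satisfies $|\psi|\le K$. Put $\varphi=\varphi_0+\psi$ on the track edges. Every track edge then carries between $K$ and $3K$ units in the direction of its orientation. A crossing sends out exactly $4K$ units, and any other track site sends out at most $6dK$. Hence \eqref{eq:flow} holds. There are exactly $k_0$ nonzero edges, and they touch all sites. Observation~\ref{obs:flow} completes the proof.
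\end{proof}

For any $k\ge k_0$, add $k-k_0$ isolated sites, each with one red and one blue point. At radius less than $1/\sqrt2$, each needs a cluster of its own. So Lemma~\ref{lem:gadget} holds for the resulting instance $I$ with $k$ in place of $k_0$.

\head{General Bounds and Violations.} Write $\alpha_1=p/(p+p')$ with positive integers $p,p'$. For an integer $M\ge1$, obtain $I_M$ from $I$ by replacing each red point with $Mp$ points of color~$1$ and each blue point with $Mp'$ points of color~$2$. A balanced cluster of $I$ becomes a cluster with proportions $\alpha_1$ and $1-\alpha_1$, which is fair. In particular, $I_M$ as a whole is fair.

\begin{lemma}\label{lem:transfer}
Let $v\ge0$ satisfy $2kv<M$. Suppose $I_M$ has a clustering with at most $k$ clusters and radius less than $1/\sqrt2$ in which every cluster $X$ satisfies $|X\cap P_1|\ge\alpha_1|X|-v$. Then $I$ has a balanced clustering with at most $k$ clusters and radius less than $1/\sqrt2$.
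\end{lemma}
\begin{proof}
Define the surplus of $X$ as
$$\frac{|X\cap P_1|}{p}-\frac{|X\cap P_2|}{p'}=\Big(\frac1p+\frac1{p'}\Big)\big(|X\cap P_1|-\alpha_1|X|\big)\ge-2v.$$
The surpluses sum to zero. So any family of clusters has total surplus at most $2kv<M$.

For a set $S$ of sites, let $S'$ be the set of all sites met by the clusters that meet $S$. These clusters have total surplus at least $M(\red(S)-\blue(S'))$. By integrality, $\red(S)\le\blue(S')$. By Hall's theorem, the red and blue points of $I$ have a perfect matching in which the sites of each pair are met by a common cluster. Assign each pair to the center of such a cluster.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1$ be a constant such that the construction always has $k_0\le C_1L^d$. For $k\ge C_1$, put $L=\lfloor(k/C_1)^{1/d}\rfloor$ and $b=\min\{b(k),L\}$. Then $bL^{d-1}=\Theta(b(k)k^{1-1/d})$. Given a 1-in-3-SAT formula with $N$ clauses, take the least $k$ for which $bL^{d-1}\ge N$. By minimality and the growth condition on $b(k)$,
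$$b(k)\,k^{1-1/d}=\Oh(N).$$
Hence $k=\Oh(N^2)$. Since $b(k)\le k^{1/d}\le k^{1-1/d}$, we also have $b(k)=\Oh(\sqrt N)$. Build $I$ from Lemma~\ref{lem:lines} with these values of $b$, $L$, and $k$.

(a) We use $I_1$. For a large enough constant $C$, it has $n\le2^{Cb(k)}k$ points, and $2^{Cb(k)}\ge40dK(p+p')^2$. If the formula is satisfiable, then $R^\star\le1/2$, so the algorithm returns a radius of at most $(1+\eps)/2<1/\sqrt2$.

Conversely, suppose that it returns a radius below $1/\sqrt2$. Each nonempty cluster $X$ meets at most two sites, so $|X|\le40dK(p+p')$. For $\lambda=1+2^{-Cb(k)}$, we get
$$\frac{|X\cap P_1|}{|X|}\ge\frac{\alpha_1}{\lambda}>\alpha_1-(\lambda-1)\ge\alpha_1-\frac{1}{(p+p')|X|}.$$
Both the left-hand side and $\alpha_1$ are integer multiples of $1/((p+p')|X|)$. Hence $|X\cap P_1|\ge\alpha_1|X|$. By Lemma~\ref{lem:transfer} with $v=0$, and by Lemmas~\ref{lem:gadget} and~\ref{lem:lines}, the formula is satisfiable.

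The instance has size $2^{\Oh(\sqrt N)}$ and can be built within this time. A running time of $2^{o(b(k)k^{1-1/d})}n^{\Oh(1)}$ would therefore decide the formula in time $2^{o(N)}$, contradicting ETH.

(b) Take $b(k)=\lfloor k^{1/d}\rfloor$, so that $k=\Oh(N)$. Let $n_1$ be the size of $I_1$, and use $I_M$ with $M=(3kn_1)^{\lceil1/\zeta\rceil}$. Its size $n=Mn_1$ is still $2^{\Oh(\sqrt N)}$. Moreover,
$$2k\,n^{1-\zeta}\le2kn_1M^{1-\zeta}<M.$$
So Lemma~\ref{lem:transfer} applies with $v=n^{1-\zeta}$. As before, the returned radius is below $1/\sqrt2$ if and only if the formula is satisfiable. A running time of $2^{o(k)}n^{\Oh(1)}$ contradicts ETH.
\end{proof}

The construction places several points at one location. Since $(1+\eps)/2<1/\sqrt2$, a sufficiently small perturbation makes all points distinct and preserves the gap.

\section{Conclusion}\label{sec:conclusion}
For a fixed radius accuracy, a fixed number of groups, and fixed bounds, the best possible exponent for group-fair Euclidean $k$-center is $\Theta(\min\{k,k^{1-1/d}\log2\Lambda\})$ under ETH, once $\Lambda$ exceeds a constant. Each further bit of fairness accuracy adds order $k^{1-1/d}$ to the exponent, until the cost of exact fairness is reached. The upper bound allows overlapping groups, while the lower bound needs only two disjoint colors.

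Our lower bound does not address the dependence on $\eps$ or $c$. It remains open whether the factor $1/\eps$ in the exponent is needed, and whether the dependence on the $2^c$ types can be reduced. The lower bound also stops at the approximation factor $\sqrt2$, and it would be interesting to know the smallest factor at which exact fairness becomes possible in subexponential time.

\section{AI-Assisted Preparation}
This manuscript, including its proofs, was produced by an AI system. It has not been checked by a human referee.

\begin{thebibliography}{MTTV97}
\small

\bibitem[AFH+26]{AFH26} A.~Arutyunova, I.~Fast, A.~Hennes, C.~Krollmann, D.~R. Schmidt, and M.~Schmidt. Exact ratio preservation via outliers for fair $k$-center clustering. arXiv:2607.05342, 2026.

\bibitem[AP02]{AP02} P.~K. Agarwal and C.~M. Procopiuc. Exact and approximation algorithms for clustering. \emph{Algorithmica}, 33(2), 2002.

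\bibitem[BBK+20]{BBK20} M.~de Berg, H.~L. Bodlaender, S.~Kisfaludi-Bak, D.~Marx, and T.~C. van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM J. Comput.}, 49(6), 2020.

\bibitem[BC96]{BC96} A.~Boudet and H.~Comon. Diophantine equations, Presburger arithmetic and finite automata. In \emph{CAAP}, 1996.

\bibitem[BCFN19]{BCFN19} S.~K. Bera, D.~Chakrabarty, N.~Flores, and M.~Negahbani. Fair algorithms for clustering. In \emph{NeurIPS}, 2019.

\bibitem[BCW22]{BCW22} H.~L. Bodlaender, G.~Cornelissen, and M.~van der Wegen. Problems hard for treewidth but easy for stable gonality. In \emph{WG}, 2022.

\bibitem[BFM22]{BFM22} S.~Bandyapadhyay, Z.~Friggstad, and R.~Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. In \emph{AAAI}, 2022. arXiv:2112.10195.

\bibitem[BFS21]{BFS21} S.~Bandyapadhyay, F.~V. Fomin, and K.~Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. In \emph{ICALP}, 2021. arXiv:2007.10137.

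\bibitem[BGK+19]{BGK19} I.~O. Bercea, M.~Gro{\ss}, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R. Schmidt, and M.~Schmidt. On the cost of essentially fair clusterings. In \emph{APPROX/RANDOM}, 2019.

\bibitem[CKLV17]{CKLV17} F.~Chierichetti, R.~Kumar, S.~Lattanzi, and S.~Vassilvitskii. Fair clustering through fairlets. In \emph{NeurIPS}, 2017.

\bibitem[CS22]{CS22} R.~Chitnis and N.~Saurabh. Tight lower bounds for approximate \& exact $k$-center in $\mathbb{R}^d$. In \emph{SoCG}, 2022.

\bibitem[FG88]{FG88} T.~Feder and D.~H. Greene. Optimal algorithms for approximate clustering. In \emph{STOC}, 1988.

\bibitem[GJ23]{GJ23} D.~Goyal and R.~Jaiswal. Tight FPT approximation for constrained $k$-center and $k$-supplier. \emph{Theor. Comput. Sci.}, 940, 2023.

\bibitem[Gon85]{Gon85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theor. Comput. Sci.}, 38, 1985.

\bibitem[IP26]{IP26} \emph{Integer programming in deterministic singly exponential time}. Preprint, arXiv:2612.22721, 2026.

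\bibitem[IPZ01]{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem[JKPT24]{JKPT24} K.~Jansen, K.~Kahler, L.~Pirotton, and M.~Tutas. New algorithm for combinatorial $n$-folds and applications. arXiv:2409.04212, 2024.

\bibitem[Kar72]{Kar72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

\bibitem[KRS26]{KRS26} R.~Kar, D.~Roy, and A.~Sahu. Subexponential parameterized approximation for group-fair Euclidean $k$-center. arXiv:2610.20250, 2026.

\bibitem[Len83]{Len83} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8(4), 1983.

\bibitem[MTTV97]{MTTV97} G.~L. Miller, S.-H. Teng, W.~Thurston, and S.~A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM}, 44(1), 1997.

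\bibitem[Sch78]{Sch78} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[SW98]{SW98} W.~D. Smith and N.~C. Wormald. Geometric separator theorems and applications. In \emph{FOCS}, 1998.

\bibitem[VB81]{VB81} L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \emph{STOC}, 1981.

\bibitem[Wu+26]{Wu26} Wu et al. Work on fair clustering in bounded doubling metrics. In \emph{IJCAI-ECAI}, 2026. Cited as described in \cite{KRS26}.

\end{thebibliography}
\end{document}
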